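# On the Statistical and Computational Limits of Multi-head Attention near Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Deora et al. (2024) proved that gradient descent learns with an $H$-head attention layer if some weights within distance $D$ of the initialization fit the data and $H\gtrsim D^6$. We determine how far this requirement can be lowered by any algorithm, and find two thresholds. The statistical threshold is $H\approx D^2$: the minimax test error from $n$ samples is $\widetilde\Theta((D^2+D^4/H)/n)$. The computational threshold is $H\approx D^4$, above which gradient descent succeeds. Between the two, we construct noiseless realizable data on which every statistical-query algorithm needs $\exp(\widetilde\Omega(D^4/H))$ queries, and we give an algorithm whose running time is $\exp(O(D^4/H))$ up to polynomial factors. The lower bound holds at every bounded initialization. It also gives the optimal dependence on the context length, the token norm and the initialization scale. Under a standard cryptographic assumption, no polynomial-time algorithm learns at $H=D^{4-\varepsilon}$.

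## 1 Introduction

Attention layers are trained by gradient methods on a non-convex objective. One way to prove that training succeeds is to use many heads, which play the role that width plays in fully-connected networks. Deora, Ghaderi, Taheri and Thrampoulidis (2024) carried this out for binary classification under a *realizability* condition: some target weights $\theta$, at distance $D$ from the initialization, have small loss. For $T$ tokens of dimension $d$ and norm at most $R$, their Theorems 1 and 2 require

$$\sqrt H\;\gtrsim\; d^2\,T^{1/2}R^5\,\|\theta\|_{2,\infty}\,D^3, \tag{1}$$

where $\|\theta\|_{2,\infty}$ is the largest norm of a target head. Then $K$ steps of gradient descent (GD) with a suitable step-size $\eta$ give training loss $O(D^2/(\eta K))$ and generalization gap $O(D^2/(\eta n))$.

The target is itself an $H$-head model, so expressivity does not explain condition (1). The condition could be a limitation of the proof, of GD, or of the learning problem. We show that it can be lowered to $H\gtrsim D^4$, and that what remains is a limitation of the problem. With fewer heads, the ball of radius $D$ contains models that are exponentially hard to learn.

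The table summarizes the results when $T$, $R$ and the initialization scale are constant, the target has margin $\log n$, and $n,d$ are large enough polynomials in $D$.

| Heads | Minimax test error | Cost of learning |
|---|---|---|
| $H\gtrsim D^4$ | $\widetilde\Theta(D^2/n)$ | $n$ steps of GD |
| $D^2\lesssim H\ll D^4$ | $\widetilde\Theta(D^2/n)$ | $\exp(\widetilde\Theta(D^4/H))$ statistical queries |
| $H\ll D^2$ | $\widetilde\Theta(D^4/(Hn))$ | the rate $D^2/n$ is unattainable |

**Contributions.** Section 4.1 states our main result, a lower bound for all statistical-query (SQ) algorithms. A companion result covers all polynomial-time algorithms under a cryptographic assumption. Both rest on a construction in Section 5, which saturates a small fraction of the heads and leaves the others at their initial values.

Section 4.2 gives matching upper bounds, using the dimension-free estimates of Section 3. GD succeeds above the threshold. Below it, a random-search algorithm attains the exponent of the lower bound up to logarithmic factors. Section 4.3 determines the sample complexity for every $H$. Section 6 outlines the upper-bound proofs, and the appendix gives the details.

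**Related work.** Taheri and Thrampoulidis (2023) showed that width $D^4$ suffices for two-layer networks with a fixed output layer, and Taheri et al. (2024) obtained width $D^{6L+4}$ at depth $L$. Arda et al. (2026) give a further finite-time analysis of shallow Transformers. To our knowledge, (1) is the best previous condition for attention under realizability, and no computational lower bound was known for any of these width conditions. Distance $H^{1/4}$ is also the scale at which Bai and Lee (2020) go beyond linearization.

The width lower bounds of Ji and Telgarsky (2020) and Munteanu et al. (2022) concern separability, by the network or by its tangent features. The head lower bounds of Amsel et al. (2024) and Rajaraman et al. (2026) concern representation. Chen and Li (2024) show that learning an attention layer can cost exponentially much in the number of teacher heads. In our setting the radius is fixed, and the cost grows as heads are *removed*. For sample complexity in terms of total norms or parameter counts, see Edelman et al. (2022) and Yang et al. (2026).

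Several ingredients are borrowed. The hard Boolean problems are planted parity constraints (Feldman et al., 2018) and local pseudorandom generators, used as in Daniely and Vardi (2021). The GD proof refines arguments of Ji and Telgarsky (2020), Lei and Ying (2020), Taheri and Thrampoulidis (2023), and Deora et al. The search algorithm combines conditional gradients for networks (Bach, 2017) with random features (Rahimi and Recht, 2008). Covering the attention logits in the maximum norm is an idea of Edelman et al.

## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants. Tildes hide logarithmic factors. Throughout, $R,D,\mu\ge1$.

**Multi-head self-attention.** An input $X\in\mathbb R^{T\times d}$ has rows $x_t$ with $\|x_t\|\le R$, and its label is $y\in\{\pm1\}$. With $\varphi$ the row-wise softmax, the model of Deora et al. is

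$$\Phi(X;\theta)=\frac1{\sqrt H}\sum_{h=1}^H\langle U_h,A(X;W_h)\rangle,\qquad A(X;W)=\varphi(XWX^\top)X,$$

where $\theta_h=(U_h,W_h)\in\mathbb R^{T\times d}\times\mathbb R^{d\times d}$. We often omit the argument $X$.

**Training.** Let $\ell(u)=\log(1+e^{-u})$. The test loss is $L(\theta)=\mathbb E\,\ell(y\Phi(X;\theta))$, and $\widehat L$ is its empirical version on $n$ IID samples. We define $L(f)$ in the same way for any predictor $f$. GD iterates $\theta^{k+1}=\theta^k-\eta\nabla\widehat L(\theta^k)$. We use

$$|\ell'|\le\min\{1,\ell\},\qquad 0\le\ell''\le\tfrac14,\qquad \ell(u-v)\le e^{v}\ell(u)\quad(v\ge0). \tag{2}$$

**Initialization.** We always assume $\max_h\|U_h^0\|\le B$, and write $b=1+R^2B$. Let $\bar U=T^{-1/2}\mathbf 1e_2^\top$. An initialization is *flat* if $W_h^0=0$ and $U_h^0=\alpha_hB\bar U$ for some signs $\alpha_h$. Up to a rotation, this covers both zero initialization and the initialization used in Section 5 of Deora et al.

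**Definition 1 (Realizability).** A distribution is *$(D,\mu)$-realizable* if some $\theta$ with $\|\theta-\theta^0\|\le D$ satisfies $y\Phi(X;\theta)\ge\mu$ almost surely.

Such a target has $\widehat L(\theta)\le e^{-\mu}$ on every training set. It therefore meets the realizability assumption of Deora et al. at accuracy $e^{-\mu}$.

**Learning algorithms.** A learner knows $\theta^0$ and all the parameters, and may output any classifier. An *SQ algorithm with tolerance $\tau$* (Kearns, 1998) submits functions $\psi(X,y)\in[-1,1]$ and receives arbitrary numbers within $\tau$ of $\mathbb E\psi$. Gradient methods that tolerate additive errors in the gradient are examples.

**Key quantities.** Set

$$\lambda=\frac{\sqrt T R^3D^2}{\sqrt H},\qquad \Lambda=\lambda(\lambda+R^2B),\qquad G=\sqrt{2T}\,Rb,\qquad H_\star=TR^6b^2D^4 .$$

We have $H_\star/H=b^2\lambda^2$. Considering $b\le2$ and $b\ge2$ separately gives

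$$\tfrac14\sqrt{H_\star/H}\le\Lambda\le2H_\star/H\qquad\text{for }H\le H_\star. \tag{3}$$

In this range, $\Lambda$ is of order $D^4/H$ when $T,R,B$ are constant.

## 3 Dimension-free bounds for softmax attention

**Lemma 1 (Derivatives and smoothing).** Let $Z\in\mathbb R^{d\times d}$ have IID standard Gaussian entries. For all $W,\Delta$ and $\sigma\ge0$:

1. $\|A(W)\|\le\sqrt TR$.
2. $\|A'(W)[\Delta]\|\le\sqrt TR\max_{t,t'}|x_t^\top\Delta x_{t'}|\le\sqrt TR^3\|\Delta\|$.
3. $\|A''(W)[\Delta,\Delta]\|\le2\sqrt TR^5\|\Delta\|^2$.
4. $\|\mathbb EA(W+\sigma Z)-A(W)\|\le\sqrt TR\min\{2,R^4\sigma^2\}$.

**Corollary 1 (Model bounds).** Let $\mathcal C=\{\theta:R^2\max_h\|U_h\|\le b\}$ and $\kappa=3b\sqrt TR^3/\sqrt H$. For $\theta\in\mathcal C$ and arbitrary $\theta'$,

$$\|\nabla\Phi(\theta)\|\le G,\qquad\|\nabla^2\Phi(\theta)\|_{\rm op}\le\kappa,$$

$$|\Phi(\theta')-\Phi(\theta)-\langle\nabla\Phi(\theta),\theta'-\theta\rangle|\le\tfrac\kappa2\|\theta'-\theta\|^2 .$$

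The proofs are in Appendix A. The last bound places no condition on $\theta'$, which lets us remove $\|\theta\|_{2,\infty}$ from (1).

## 4 Main results

### 4.1 Computational lower bounds

We treat two kinds of initialization and attach a number $Q$ to each.

- **(I1)** The initialization is flat, and $Q=\Lambda/\mu^2$.
- **(I2)** The initialization is arbitrary subject to $\max_h\|\theta_h^0\|\le B$ and $|\Phi(X;\theta^0)|\le B_\Phi$ for all inputs, and $Q=\lambda^2/(b^2(\mu+B_\Phi)^2)$.

Case (I2) corresponds to properties P1 and P2 of a "good initialization" in Deora et al. It omits their third property, separability by tangent features.

**Theorem 1 (SQ lower bound).** Assume (I1) or (I2). Let $T$ be even and $H\ge TR^4(D^2+B^2)$. Let $m\ge3$ be odd, with $d\ge Q\ge Cm^4$. There is a family of $(D,\mu)$-realizable distributions with the following property. Any SQ algorithm with tolerance $e^{-m}$ that reaches test error at most $\frac12-e^{-m}$ on each of them, with probability at least $\frac12$, makes at least

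$$\exp\!\big(c\,Q/m^3\big)$$

queries. Every target head is within distance $\sqrt\Lambda$ of its initial value.

Inverse-polynomial tolerance corresponds to $m=O(\log D)$. For constant $T,R,B,B_\Phi,\mu$, the bound is then $\exp(\Omega(D^4/(H\log^3D)))$. The next statement allows the other parameters to grow.

**Corollary 2 (The threshold cannot be lowered).** Let $T$ be even, let $T,R,B$ be at most polynomial in $D$, and let the initialization be flat. For some $H\ge H_\star/\operatorname{polylog}D$ and $d=\operatorname{polylog}D$, no SQ algorithm with polynomially many queries and inverse-polynomial tolerance learns all $(D,\log^2D)$-realizable distributions to error $0.49$. This remains true if $\|\theta-\theta^0\|_{2,\infty}\le\operatorname{polylog}D$.

*Proof.* Take $H=\lceil H_\star/\log^{26}D\rceil$, $d=\lceil\Lambda\rceil$, and an odd $m\sim\log^2D$. Since $H_\star\ge TR^4(D^2+B^2)D^2$, the condition on $H$ holds for large $D$. By (3), $\log^{13}D\lesssim\Lambda\le2\log^{26}D$. Theorem 1 gives $\exp(\Omega(\log^3D))$ queries. ∎

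Thus none of the exponents of $T,R,B,D$ in $H_\star$ can be reduced. The exponent of $D$ cannot be reduced even if arbitrary powers of $d$ and $\|\theta\|_{2,\infty}$ are allowed in (1).

The SQ model does not capture every algorithm. In particular, the family in Theorem 1 can be learned by Gaussian elimination. To cover all efficient algorithms, we use the main assumption of Daniely and Vardi (2021).

**Assumption 1 (Local pseudorandom generators).** For every $a>1$ there are an integer $m$ and a predicate $P:\{\pm1\}^m\to\{\pm1\}$ such that the following holds. Draw a uniform seed $s\in\{\pm1\}^M$ and $M^a$ independent uniform tuples $(i_1,\dots,i_m)$ of distinct indices. No randomized polynomial-time algorithm, given the tuples, distinguishes the labels $P(s_{i_1},\dots,s_{i_m})$ from uniform labels with advantage above $1/3$ for all large $M$.

**Theorem 2 (Hardness for all efficient algorithms).** Fix $0<\varepsilon<2$. Let $T=2$, $R=1$, $\theta^0=0$, $H=\lceil D^{4-\varepsilon}\rceil$ and $d=\lceil D^\varepsilon\rceil$. Under Assumption 1, no algorithm does either of the following on all $(D,\log^2D)$-realizable distributions.

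1. It runs in time $\operatorname{poly}(D)$ and, with probability $3/4$, outputs an efficiently evaluable classifier with test error at most $1/10$.
2. It runs in time $\operatorname{poly}(D,n)$ on $n$ samples and, with probability $4/5$, outputs weights with $\|\theta\|\le\operatorname{poly}(D)$ and $\widehat L(\theta)\le1/100$.

By the second part, the training guarantee of Deora et al. alone already needs the exponent $4$, whichever efficient optimizer is used.

### 4.2 Matching upper bounds

**Theorem 3 (GD above the threshold).** Let $H\ge90^2H_\star$ and $\eta\le1/G^2$. Suppose some $\theta$ satisfies $\|\theta-\theta^0\|\le D$ and $\eta K\widehat L(\theta)\le D^2$. Then

$$\widehat L(\theta^K)\le3\widehat L(\theta)+\frac{D^2}{\eta K},\qquad\|\theta^K-\theta^0\|\le3D.$$

If such a $\theta$ exists for almost every training set, then

$$\mathbb E\big[L(\theta^K)-\widehat L(\theta^K)\big]\le16G^2D^2/n.$$

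On $(D,\log n)$-realizable data, the choice $K=n$ and $\eta=1/G^2$ gives expected test loss at most $20G^2D^2/n$. Compared with (1), the factor $d^2$ and one power of $D$ have disappeared.

**Theorem 4 (Learning with any number of heads).** Let $\epsilon\in(0,1)$ and $S=THRDd(1+B)/\epsilon$. There is a randomized SQ algorithm with tolerance $1/\operatorname{poly}(S)$ that uses

$$e^{25\Lambda}\operatorname{poly}(S)$$

queries and arithmetic operations. For every distribution, with probability $9/10$, it outputs an attention layer $f$ with $\operatorname{poly}(S)$ heads such that

$$L(f)\le e\min_{\|\theta-\theta^0\|\le D}L(\theta)+\epsilon .$$

It can be implemented with $\operatorname{poly}(S)$ samples.

For example, let $T,R,B$ be constant, $\mu=5$, $d=\lceil D^2\rceil$ and $H=\lceil D^{4-\varepsilon}\rceil$ with $0<\varepsilon<2$. Fix a sufficiently small inverse-polynomial tolerance. By Theorems 1 and 4, the number of queries needed for error $1/10$ lies between $\exp(\Omega(D^\varepsilon/\log^3D))$ and $\exp(O(D^\varepsilon))$.

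### 4.3 Sample complexity

**Theorem 5 (Minimax rate).** Let $\Gamma^2=G^2D^2+\lambda^2$ and $n\ge3$.

1. For every initialization and distribution, with probability $1-\delta$, all $\theta$ with $\|\theta-\theta^0\|\le D$ satisfy
$$\mathbb P\big(y\Phi(X;\theta)\le\tfrac12\big)\le\frac2n\,\#\{i:y_i\Phi(X_i;\theta)<1\}+C\,\frac{\Gamma^2\log^6(nTHRD)+\log(1/\delta)}n .$$
2. Suppose the initialization is flat, $T$ is even, $\sqrt TRD\ge5\mu$ and $d\ge\Gamma^2$. Then every learner has expected test error at least $c\min\{1,\Gamma^2/(\mu^2n)\}$ on some $(D,\mu)$-realizable distribution.

Since $\Gamma^2=G^2D^2\big(1+R^4D^2/(2b^2H)\big)$, the rate of Theorem 3 is statistically attainable, up to logarithms, exactly when $H\gtrsim R^4D^2/b^2$. Beyond that point, additional heads reduce only the computational cost.

## 5 A hard data model

**Data model.** Let $T$ be even. A unit vector $z\in\mathbb R^{d-2}$ defines the input $X(z)$ with tokens

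$$x_t=\frac R{\sqrt3}\big(1,\;(-1)^t,\;(-1)^tz\big).$$

For $w\in\mathbb R^{d-1}$, put $g_w(z)=\langle w,(1,z)\rangle$ and $W(w)=3R^{-2}e_1(0,w)^\top$. Then $x_t^\top W(w)x_{t'}=(-1)^{t'}g_w(z)$. Hence

$$\langle\bar U,A(X(z);W(w))\rangle=\sqrt{T/3}\,R\,\tanh g_w(z),\qquad\|W(w)\|=3\|w\|/R^2. \tag{4}$$

Suppose $mM\le d-2$. For $I=(i_1,\dots,i_m)\in[M]^m$, let $z_I=m^{-1/2}(e_{i_1},\dots,e_{i_m})$, padded with zeros. A secret $s\in\{\pm1\}^{m\times M}$ selects the bits $v=(s_{1,i_1},\dots,s_{m,i_m})$. The label of $X(z_I)$ is $y=P(v)$ for a predicate $P$.

### 5.1 Placing a teacher near initialization

**Definition 2 (Teacher).** Labeled vectors $(z,y)$ have a *$(J,r)$-teacher* if there are $w_1,\dots,w_J$ of norm at most $r$ such that, at every point, the values $g_j=g_{w_j}(z)$ satisfy

$$y\sum_j\operatorname{sign}g_j\ge1,\qquad\sum_je^{-2|g_j|}\le\tfrac18 .$$

In particular $|g_j|\ge1$. Since $1-\tanh u\le2e^{-2u}$,

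$$y\sum_j\tanh\tilde g_j\ge\tfrac34\qquad\text{whenever }\tilde g_j/g_j\ge1\text{ for all }j. \tag{5}$$

**Lemma 2.** For every secret, every predicate has a $(2^{m+1},2m(m+2)\sqrt M)$-teacher. For odd $m$, the parity $P(v)=\prod_lv_l$ has an $(m,3m\sqrt M)$-teacher.

*Proof.* For $u\in\{\pm1\}^m$, the number $\langle u,v\rangle$ is a linear function of $z_I$ whose weight vector has norm $m\sqrt M$.

For a general predicate, use the two functions $(m+2)P(u)(\langle u,v\rangle-m+1)$ and $(m+2)P(u)$ for each $u$. Their signs add up to $2P(u)\mathbf 1\{u=v\}$. Each has absolute value at least $m+2$, and $2^{m+1}e^{-2m-4}\le1/8$.

For parity, use the classical alternating thresholds

$$g_j=2(-1)^{j-1}\Big(\sum_lv_l-m+2j-1\Big),\qquad j\in[m].$$

Their squared weight norms are at most $4m^2M+4m^2$. If $v$ has $\nu$ negative entries, then $g_j=2(-1)^{j-1}(2j-1-2\nu)$. So the signs add up to $1-2\sum_{j\le\nu}(-1)^{j-1}=(-1)^\nu$. Also $\sum_je^{-2|g_j|}\le2e^{-4}/(1-e^{-8})<1/8$. ∎

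The next proposition is the main step. Moving both blocks of a head by $\omega$ costs $2\omega^2$ in squared distance. We can therefore afford about $D^2/\omega^2$ such heads, and together they produce an output of order $D^2/(\omega\sqrt H)$. This exceeds one for $\omega$ as large as $D^2/\sqrt H$. Key–query weights of that norm can hold about $D^4/H$ secret bits.

**Proposition 1 (Replication).** Assume (I1) or (I2), with $T$ even and $H\ge TR^4(D^2+B^2)$. Suppose the labels have a $(J,r)$-teacher with $r\ge4J$ and $Q\ge2\cdot10^4J^2r^2$. Then every distribution on the pairs $(X(z),y)$ is $(D,\mu)$-realizable, by a target with $\|\theta-\theta^0\|_{2,\infty}\le\sqrt\Lambda$.

*Proof.* Let $\beta=1$ under (I1) and $\beta=b$ under (I2). Put $\omega=3\beta r/R^2$. The condition on $H$ gives

$$\beta^2Q\le\Lambda=R^4D^2\Big(\frac{TR^2D^2}H+\frac{\sqrt TRB}{\sqrt H}\Big)\le2R^4D^2 .$$

Therefore $D^2/(2\omega^2)=R^4D^2/(18\beta^2r^2)$ lies in $[J,H]$. Let $N$ be the largest multiple of $J$ not exceeding it. Then $D^2/(4\omega^2)\le N\le H$.

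Split the first $N$ heads into groups of size $J$, and let $j(h)\in[J]$ be the position of $h$ in its group. We move $U_h$ and $W_h$ by at most $\omega$ each for $h\le N$, and leave the other heads fixed. The total distance is at most $D$. Each head moves by at most $\sqrt2\,\omega\le\sqrt\Lambda$.

*Case (I1).* Set $U_h=\alpha_h(B+\omega)\bar U$ and $W_h=W(\alpha_hw_{j(h)})$. The unchanged heads output zero, by (4) with $w=0$. By (4) and (5),

$$y\Phi\ge\sqrt{\frac T{3H}}\,R\,(B+\omega)\,\frac{D^2}{4\omega^2J}\cdot\frac34\ge\frac1{100J}\Big(\frac{\lambda R^2B}{r^2}+\frac\lambda r\Big).$$

Since $\Lambda\ge2(100\mu Jr)^2$, one of $\lambda^2$ and $\lambda R^2B$ is at least $(100\mu Jr)^2$. In both cases $y\Phi\ge\mu$.

*Case (I2).* Set $U_h=U_h^0+\omega\bar U$ and $W_h=W_h^0+W(bw_{j(h)})$. The input has only two distinct tokens, so

$$\langle\bar U,A(W_h)\rangle=\sqrt{T/3}\,R\cdot\frac1T\sum_t\tanh\big(bg_{j(h)}+\zeta_{h,t}\big),\qquad\zeta_{h,t}=\tfrac12x_t^\top W_h^0(x_2-x_1).$$

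Here $|\zeta_{h,t}|\le b-1$ and $|g_j|\ge1$. Thus (5) applies to each group and each $t$. Moreover, $|\langle U_h^0,A(W_h)-A(W_h^0)\rangle|\le2\sqrt TRB$. Using $\omega\ge3Br\ge12BJ$, we get

$$y\Phi+B_\Phi\ge\frac{\sqrt TRN}{\sqrt H}\Big(\frac{\sqrt3\,\omega}{4J}-2B\Big)\ge\frac{\sqrt TRN\omega}{4J\sqrt H}\ge\frac\lambda{48Jbr}\ge\mu+B_\Phi .\qquad∎$$

Appendix B deduces Theorems 1 and 2 from this proposition.

**Remark 1 (Random initializations).** The bound $B_\Phi$ is used only on inputs $X(z)$ for which $z$ has $m$ entries equal to $m^{-1/2}$. There are at most $d^m$ of these. If the $U_h^0$ carry independent random signs, Hoeffding's inequality gives $B_\Phi\lesssim\sqrt TRB\sqrt{m\log d}$ on this set with high probability.

**Remark 2 (Two-layer networks).** Consider $H^{-1/2}\sum_h\alpha_h\tanh g_{w_h}(z)$ with fixed signs, zero initialization and $H\ge D^2\ge Jr^2$. Copying a teacher into $J\lfloor D^2/(Jr^2)\rfloor$ neurons gives margin at least $3D^2/(8Jr^2\sqrt H)$. Together with Lemma 3 below, this shows that the width $D^4$ of Taheri and Thrampoulidis (2023) is also optimal for SQ algorithms, up to logarithms.

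### 5.2 Can a general theorem admit saturated heads?

Deora et al. (Section 5.3) try to use a saturated head as the target for their tokenized-mixture model. They find that its large key–query weights are incompatible with (1).

Proposition 1 explains why relaxing (1) has only limited reach. Once $\Lambda$ exceeds a polylogarithm of $D$, the ball contains saturated teachers that are hard to learn. An efficient guarantee in that regime must use more about the data than the distance to initialization.

## 6 Proof sketch of Sections 4.2 and 4.3

**Gradient descent.** The cumulative loss $\eta\sum_k\widehat L(\theta^k)$ is $O(D^2)$. The gradient for one decoder $U_h$ is at most $\sqrt TR\widehat L/\sqrt H$. So each decoder moves by only $O(\lambda/R^2)$, and the iterates stay in $\mathcal C$. The curvature there does not grow with $D$, which saves one power of $D$ in (1).

**Random search.** We perturb each target matrix $W_h$ by Gaussian noise of scale about $\|W_h-W_h^0\|/\sqrt\Lambda$. Averaging over this noise changes the model output by less than one. The perturbed head has a likelihood ratio with second moment $e^{O(\Lambda)}$ against a Gaussian centered at $W_h^0$. Hence $e^{O(\Lambda)}\operatorname{poly}(S)$ random draws contain a useful head, whatever the dimension.

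**Sample complexity.** The difference $\Phi(\theta)-\Phi(\theta^0)$ is a linear predictor plus a combination of difference quotients of single heads. The coefficients add up to $O(\Gamma)$, and the quotients have Rademacher complexity $\widetilde O(n^{-1/2})$.

## 7 Concluding remarks

Under realizability at distance $D$, the exponent $6$ in the head requirement can be lowered to $4$ for GD. It cannot be lowered further for efficient SQ algorithms or, under Assumption 1, for any efficient algorithm. With unlimited computation the right exponent is $2$.

Three questions remain. First, the exponents in Theorems 1 and 4 differ by a factor $\log^3(1/\tau)$. Second, Theorem 4 may output more than $H$ heads, and we do not know whether its running time is attainable within the original ball. Third, our computational lower bounds do not cover $H\ll D^2$.

## A Proofs for Section 3

**Proof of Lemma 1.** Fix a row $t$ and a unit vector $u\in\mathbb R^d$. Let $x$ be a random token, equal to $x_{t'}$ with probability proportional to $\exp(x_t^\top Wx_{t'})$. Put $v=u^\top x$ and $\zeta=x_t^\top\Delta x$. The component of row $t$ of $A(W)$ along $u$ is $f(W)=\mathbb Ev$. Differentiation gives

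$$f'[\Delta]=\operatorname{Cov}(v,\zeta),\qquad f''[\Delta,\Delta]=\mathbb E\big[(v-\mathbb Ev)(\zeta-\mathbb E\zeta)^2\big].$$

Thus $|f|\le R$, $|f'[\Delta]|\le R\max|\zeta|$ and $|f''[\Delta,\Delta]|\le2R\operatorname{Var}\zeta$, where $|\zeta|\le R^2\|\Delta\|$.

As $\Delta$ runs over an orthonormal basis, the variances add up to $\|x_t\|^2\,\mathbb E\|x-\mathbb Ex\|^2\le R^4$. Hence $|\operatorname{tr}\nabla^2f|\le2R^5$. The heat equation gives

$$|\mathbb Ef(W+\sigma Z)-f(W)|=\Big|\frac12\int_0^{\sigma^2}\mathbb E\operatorname{tr}\nabla^2f(W+\sqrt a\,Z)\,da\Big|\le R^5\sigma^2 .$$

This difference is also at most $2R$. Maximize over $u$ and add the squares over $t$. ∎

**Proof of Corollary 1.** Lemma 1 gives $\|\nabla\Phi\|^2\le TR^2(1+b^2)\le G^2$. The second derivative in a direction $(V_h,\Delta_h)_h$ is at most

$$\frac{\sqrt TR^3}{\sqrt H}\sum_h\big(2\|V_h\|\|\Delta_h\|+2b\|\Delta_h\|^2\big)\le\kappa\sum_h\big(\|V_h\|^2+\|\Delta_h\|^2\big)$$

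in absolute value. For $\theta'-\theta=(V_h,\Delta_h)_h$, the Taylor remainder equals

$$\frac1{\sqrt H}\sum_h\Big[\langle V_h,A(W_h')-A(W_h)\rangle+\langle U_h,A(W_h')-A(W_h)-A'(W_h)[\Delta_h]\rangle\Big].$$

By Lemma 1, its absolute value is at most half the left side of the preceding inequality. ∎

## B Proofs of the computational lower bounds

### B.1 Proof of Theorem 1

Let $\mathcal D_s$ be the data model of Section 5 with $I$ uniform and $P$ the parity. The following is a version of the bound of Feldman et al. (2018). We include its proof.

**Lemma 3.** Let $M\ge110$. Suppose an SQ algorithm with tolerance $e^{-m}$ and $q$ queries reaches error at most $\frac12-e^{-m}$ on every $\mathcal D_s$ with probability at least $\frac12$. Then $q+1\ge\frac12\exp(mM/e^4)$.

*Proof.* Let $\mathcal D_0$ have the same inputs and independent uniform labels. For a query $\psi$,

$$f(s):=\mathbb E_{\mathcal D_s}\psi-\mathbb E_{\mathcal D_0}\psi=M^{-m}\sum_I\frac{\psi(X(z_I),1)-\psi(X(z_I),-1)}2\prod_{l=1}^ms_{l,i_l}.$$

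The monomials are distinct and have degree $m$. So $\|f\|_2\le M^{-m/2}$ for uniform $s$. Bonami's inequality (O'Donnell, 2014, Theorem 9.21) states that $\|f\|_p\le(p-1)^{m/2}\|f\|_2$ for $p\ge2$. Taking $p=M/e^4$ gives $\|f\|_p\le e^{-2m}$. By Markov's inequality,

$$\mathbb P_s\big(|f(s)|>e^{-m}\big)\le e^{-mM/e^4}.$$

Let the oracle answer $\mathbb E_{\mathcal D_0}\psi$ whenever that answer is allowed. Fix the algorithm's coins, and consider the run in which all answers are of this form. Its $q$ queries and its output classifier $\hat y$ do not depend on $s$. Add $y\hat y(X)$ as a last query.

With probability at least $1-(q+1)e^{-mM/e^4}$ over $s$, all these queries have $|f(s)|\le e^{-m}$. The algorithm then follows this run and has error at least $\frac12-\frac12e^{-m}$, so it fails. Averaging over the coins proves the claim. ∎

To prove Theorem 1, take $M=\lfloor Q/(2\cdot10^5m^4)\rfloor$. For large enough $C$, we have $M\ge110$ and $mM+2\le d$. The parity teacher has $J=m$ and $r=3m\sqrt M$, so it satisfies the hypotheses of Proposition 1. Thus every $\mathcal D_s$ is $(D,\mu)$-realizable. Since $mM\gtrsim Q/m^3$, Lemma 3 completes the proof. ∎

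### B.2 Proof of Theorem 2

Suppose a learner as in part 1 exists. For seed length $M$, let $D=\lceil M^{2/\varepsilon}\rceil$. The learner uses at most $M^a$ samples, for a fixed integer $a\ge1$. Take the predicate that Assumption 1 provides for $M^{a+1}$ tuples. Its locality $m$ is a constant.

Let every row of the secret equal the seed, and map each tuple $I$ to $X(z_I)$. We have $\Lambda=2D^4/H\ge M^2$ and $d\ge M^2$, while Lemma 2 gives a teacher with $J^2r^2=O(M)$. For large $M$ we also have $H\ge2D^2$ and $r\ge4J$. By Proposition 1, for each seed the pseudorandom examples are IID from a $(D,\log^2D)$-realizable distribution.

Run the learner on the first $M^a$ examples, rejecting if a time bound is exceeded. Accept if its classifier makes at most $M/4$ errors on the next $M$ examples. The acceptance probability is at least $3/4-o(1)$ for pseudorandom labels and $o(1)$ for uniform labels. This contradicts Assumption 1.

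For part 2, apply Theorem 5(1) with the given polynomial radius, $\delta=1/20$, and a large enough $n=\operatorname{poly}(D)$. The fraction of training margins below $1$ is at most $\widehat L/\ell(1)\le4\widehat L$. Hence, with probability $3/4$, the output satisfies $\mathbb P(y\Phi\le\frac12)\le1/10$. Evaluating $\Phi$ to accuracy $1/4$ gives a learner as in part 1. ∎

## C Training and generalization analysis: proof of Theorem 3

The hypothesis on $H$ says that $\kappa D^2=3b\lambda\le1/30$. By (2) and Corollary 1, on the convex set $\mathcal C$ we have

$$\|\nabla\widehat L\|^2\le G^2\widehat L,\qquad-\kappa\widehat L\cdot\mathrm{Id}\preceq\nabla^2\widehat L\preceq(G^2/4+\kappa)\,\mathrm{Id}\preceq G^2\,\mathrm{Id}. \tag{6}$$

**Training.** Write $\widehat L_k=\widehat L(\theta^k)$. We prove by induction that, for $k\le K$,

$$\|\theta^k-\theta\|^2+\eta\sum_{j<k}\widehat L_j\le D^2+3\eta k\widehat L(\theta)\le4D^2. \tag{7}$$

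The case $k=0$ is clear. If (7) holds at $k$, then

$$\|U_h^k-U_h^0\|\le\frac{\sqrt TR}{\sqrt H}\,\eta\sum_{j<k}\widehat L_j\le\frac{4\lambda}{R^2}\le\frac1{R^2},$$

so $\theta^k\in\mathcal C$. By Corollary 1, the linearization of $\Phi$ at $\theta^k$ is within $2\kappa D^2\le1/15$ of $\Phi$ at the point $\theta$. Convexity of $\ell$ and (2) give

$$\langle\nabla\widehat L(\theta^k),\theta-\theta^k\rangle\le e^{1/15}\widehat L(\theta)-\widehat L_k .$$

Expanding the GD step and using (6) yields

$$\|\theta^{k+1}-\theta\|^2\le\|\theta^k-\theta\|^2+3\eta\widehat L(\theta)-\eta\widehat L_k .$$

This proves (7). All iterates lie in $\mathcal C$, so the loss is non-increasing by (6). Both training claims now follow from (7).

**Generalization.** Let $\ell_i$ be the loss of sample $i$. Let $\theta^{k,i}$ be the GD iterates for $\widehat L^{\neg i}=\widehat L-\ell_i/n$. The argument above applies to $\widehat L^{\neg i}$ as well. Hence $\delta_{k,i}=\|\theta^k-\theta^{k,i}\|\le4D$.

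On the segment between these two iterates, $\Phi$ is within $\kappa(4D)^2/8\le1/15$ of its linear interpolant. So on that segment

$$\widehat L^{\neg i}\le2\big(\widehat L_k+\widehat L^{\neg i}(\theta^{k,i})\big)=:a_{k,i}.$$

By (6), applied to $\widehat L^{\neg i}$,

$$\delta_{k+1,i}\le(1+\eta\kappa a_{k,i})\,\delta_{k,i}+\frac{\eta G}n\,\ell_i(\theta^k).$$

By (7), the product of the expansion factors is at most $e^{16\kappa D^2}\le2$. Therefore $\frac1n\sum_i\delta_{K,i}\le8GD^2/n$.

Finally, $\theta^{K,i}$ is independent of sample $i$, so $\mathbb EL(\theta^{K,i})=\mathbb E\ell_i(\theta^{K,i})$. Both $L$ and $\ell_i$ are $G$-Lipschitz on $\mathcal C$. The expected gap is thus at most $2G\cdot8GD^2/n$. ∎

## D Proof of Theorem 4

**Smoothing the target.** Let $\theta$ minimize $L$ on the ball. Put $\rho=5\sqrt\Lambda$ and

$$\Sigma=\{2^{-j}D/\rho:\;0\le j\le\lceil\log_2\sqrt H\rceil\}.$$

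Let $\sigma_h$ be the smallest element of $\Sigma$ that is at least $\|W_h-W_h^0\|/\rho$. Then $\rho\sigma_h\le\max\{2\|W_h-W_h^0\|,D/\sqrt H\}$, so $\sum_h\sigma_h^2\le5D^2/\rho^2$. Define

$$\bar f=\frac1{\sqrt H}\sum_h\mathbb E\langle U_h,A(W_h+\sigma_hZ)\rangle .$$

Use Lemma 1(4), the inequality $\min\{2,u\}\le\sqrt{2u}$, and Cauchy–Schwarz. For every input,

$$|\bar f-\Phi(\theta)|\le\frac{\sqrt TR}{\sqrt H}\sum_h\Big(BR^4\sigma_h^2+\sqrt2R^2\sigma_h\|U_h-U_h^0\|\Big)\le\frac{5\lambda R^2B}{\rho^2}+\frac{\sqrt{10}\,\lambda}\rho<1 .$$

By (2), $L(\bar f)\le eL(\theta)$.

**Algorithm.** Set

$$a=\sqrt HB+D,\quad F=\sqrt TRa,\quad\xi=\frac\epsilon{9F},\quad\gamma=\frac\epsilon{2F^2},\quad K=\lceil\gamma^{-1}\log(3/\epsilon)\rceil .$$

Start from $f_0=0$. In round $k=0,\dots,K-1$, let $C_k(W)=-\mathbb E[\ell'(yf_k(X))\,y\,A(X;W)]$ and do the following.

1. For each $h\in[H]$ and $\sigma\in\Sigma$, draw $\lceil\xi^{-2}e^{\rho^2}\log(20K)\rceil$ independent candidates $W_h^0+\sigma Z$.
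2. For each candidate, obtain an estimate $\widehat C$ within $\xi\sqrt TR$ of $C_k(W)$. This takes $Td$ queries of tolerance $\xi/\sqrt d$.
3. Choose the candidate $W$ with the largest $\|\widehat C\|$. Let $V=a\widehat C/\|\widehat C\|$, or $V=0$ if $\widehat C=0$. Set $g_k=\langle V,A(W)\rangle$ and $f_{k+1}=(1-\gamma)f_k+\gamma g_k$.

**A useful candidate is drawn.** Let $\bar c=\max_h\mathbb E\|C_k(W_h+\sigma_hZ)\|$, and fix a maximizing $h$. Let

$$E=\{W:\|C_k(W)\|\ge\bar c-\xi\sqrt TR\}.$$

Since $0\le\|C_k\|\le\sqrt TR$, the law $\pi_1$ of $W_h+\sigma_hZ$ has $\pi_1(E)\ge\xi$. Let $\pi_0$ be the law of $W_h^0+\sigma_hZ$. Then

$$\mathbb E_{\pi_0}(d\pi_1/d\pi_0)^2=\exp\big(\|W_h-W_h^0\|^2/\sigma_h^2\big)\le e^{\rho^2}.$$

Cauchy–Schwarz gives $\pi_0(E)\ge\xi^2e^{-\rho^2}$. So, with probability at least $19/20$, every round draws a candidate in its set $E$.

**Convergence.** On that event, the chosen pair satisfies $\langle V,C_k(W)\rangle\ge a\bar c-3\xi F$. Write $L'_k[g]=\mathbb E[\ell'(yf_k)\,y\,g]$. Since $H^{-1/2}\sum_h\|U_h\|\le a$, we have $L_k'[\bar f]\ge-a\bar c$. Hence $L_k'[g_k]\le L_k'[\bar f]+3\xi F$.

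Convexity, the bound $\ell''\le1/4$, and $|f_k|,|g_k|\le F$ now give

$$L(f_{k+1})-L(\bar f)\le(1-\gamma)\big(L(f_k)-L(\bar f)\big)+3\gamma\xi F+\gamma^2F^2/2 .$$

Therefore $L(f_K)-L(\bar f)\le e^{-\gamma K}+3\xi F+\gamma F^2/2\le\epsilon$.

The number of queries is $q=e^{25\Lambda}\operatorname{poly}(S)$. Within a round the queries are non-adaptive. By Hoeffding's inequality, $O(d\xi^{-2}\log q)=\operatorname{poly}(S)$ fresh samples per round answer all of them, with total failure probability at most $1/20$. ∎

## E Proof of Theorem 5

### E.1 Useful facts

Let $\mathcal R_n(\mathcal F)$ be the worst-case Rademacher complexity $\sup_{X_1,\dots,X_n}\mathbb E\sup_{f\in\mathcal F}|\frac1n\sum_i\varepsilon_if(X_i)|$, where the $\varepsilon_i$ are uniform signs.

**Fact 1 (Dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986).** Let $v_1,\dots,v_p$ lie in a Euclidean unit ball. The ball has an $\epsilon$-net for the seminorm $\max_j|\langle v_j,\cdot\rangle|$ whose log-cardinality is at most $C\epsilon^{-2}\log(2p)$.

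**Fact 2 (Dudley's bound).** Let $\mathcal F$ be symmetric and bounded by one, with maximum-norm covering numbers at most $\mathcal N(\epsilon)$ on any $n$ points. Then

$$\mathcal R_n(\mathcal F)\lesssim n^{-1/2}\Big(1+\int_{n^{-1/2}}^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\Big).$$

**Fact 3 (Srebro et al., 2010, Theorem 1).** Let a loss take values in $[0,1]$ and have second derivative in the prediction bounded by an absolute constant. With probability $1-\delta$, the risk of every $f\in\mathcal F$ is at most twice its empirical risk plus $C\big(\mathcal R_n(\mathcal F)^2\log^3n+\log(1/\delta)/n\big)$.

### E.2 Upper bound

Let $\mathcal F=\{\Phi(\theta)-\Phi(\theta^0):\|\theta-\theta^0\|\le D\}$ and $\iota=\log(nTHRD)$. Each member of $\mathcal F$ equals

$$\frac1{\sqrt H}\sum_h\langle U_h-U_h^0,A(W_h^0)\rangle+\frac1{\sqrt H}\sum_h\langle U_h,A(W_h)-A(W_h^0)\rangle .$$

The first term is linear, with weights of norm at most $D$ and features of norm at most $\sqrt TR$. It contributes at most $\sqrt TRD/\sqrt n$ to $\mathcal R_n(\mathcal F)$.

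For the second term, let $\Psi$ be the class of functions $\langle V,F_{h,\Delta,\rho}(X)\rangle$, where $h\in[H]$, $\|V\|,\|\Delta\|\le1$, $0<\rho\le D$, and

$$F_{h,\Delta,\rho}=\frac{A(W_h^0+\rho\Delta)-A(W_h^0)}{\sqrt TR^3\rho}=\frac1{\sqrt TR^3}\int_0^1A'(W_h^0+u\rho\Delta)[\Delta]\,du .$$

The second term is a nonnegative combination of members of $\Psi$, with total weight

$$\frac{\sqrt TR^3}{\sqrt H}\sum_h\|U_h\|\,\|W_h-W_h^0\|\le\sqrt TR^3BD+\lambda\le2\Gamma .$$

By Lemma 1, $F_{h,\Delta,\rho}$ has norm at most one, is $R^2$-Lipschitz in $\rho$, and satisfies

$$\|F_{h,\Delta,\rho}-F_{h,\Delta',\rho}\|\le R^{-2}\max_{t,t'}|x_t^\top(\Delta-\Delta')x_{t'}| .$$

Fix $n$ inputs and $\epsilon\le1$. Enumerate $h$, and round $\rho$ to a grid of spacing $\epsilon/R^2$. Cover $\Delta$ using Fact 1 with $nT^2$ vectors. For each resulting triple, cover $V$ using Fact 1 with $n$ vectors. This gives a $3\epsilon$-net of $\Psi$ with log-cardinality $O(\iota/\epsilon^2)$.

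Fact 2 yields $\mathcal R_n(\Psi)\lesssim\iota^{3/2}/\sqrt n$. Taking convex hulls does not increase $\mathcal R_n$, so $\mathcal R_n(\mathcal F)\lesssim\Gamma\iota^{3/2}/\sqrt n$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Apply Fact 3 to the loss $\phi\big(y(f(X)+\Phi(X;\theta^0))\big)$, treating the pair $(y,\Phi(X;\theta^0))$ as the label. This proves part 1. ∎

### E.3 Lower bound

We give two sets of $N$ inputs on which every labeling $\mathbf y\in\{\pm1\}^N$ is realized with margin $\mu$ at distance $D$. Vectors are padded with zeros.

In the first set, all tokens of input $i$ equal $Re_{i+2}$. Add $D(HTN)^{-1/2}\mathbf 1(0,0,\mathbf y)^\top$ to every $U_h^0$. The margin is $\sqrt TRD/\sqrt N$. So $N=\lfloor TR^2D^2/\mu^2\rfloor\ge25$ is allowed.

In the second set, input $i$ is $X(e_i)$. Put $\omega=D/\sqrt{2H}$ and $w=\frac{R^2\omega}{3\sqrt N}(0,\mathbf y)$. Set $U_h=\alpha_h(B+\omega)\bar U$ and $W_h=W(\alpha_hw)$ for all $h$. By (4) and $\tanh u\ge\frac12\min\{u,1\}$ for $u\ge0$, the margin is

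$$\sqrt{HT/3}\,R\,(B+\omega)\tanh\frac{R^2\omega}{3\sqrt N}\ge\min\Big\{\frac{\sqrt TRD}5,\;\frac{\sqrt TR^3BD+\lambda}{21\sqrt N}\Big\}.$$

So $N=\lfloor(\sqrt TR^3BD+\lambda)^2/(21\mu)^2\rfloor$ is allowed.

The larger of the two sets has $N\ge25$, $N\gtrsim\Gamma^2/\mu^2$ and $N+2\le d$. We finish with the standard shattering argument. Give mass $p=\min\{1/N,1/(2n)\}$ to each of $N-1$ inputs, give the remaining mass to the last one, and draw $\mathbf y$ uniformly. Each of the first $N-1$ inputs is absent from the sample with probability at least $1/2$. When it is absent, it is misclassified with probability $1/2$. The expected error is therefore at least $(N-1)p/4\gtrsim\min\{1,\Gamma^2/(\mu^2n)\}$. ∎
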